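# Expected Shortest Paths in Logarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

Briggs, Scharstein and Abbott proved that the expected shortest path lengths in a graph with unreliable edges form the unique fixed point of an operator, and that iterating the operator converges to them. The number of iterations can be proportional both to the number $N$ of landmarks and to the reciprocal of a detection probability. We give an iteration that finds every coordinate of the fixed point within a factor $1+\varepsilon$ in $O(\beta\kappa^2\varepsilon^{-2}\log(N\kappa/\varepsilon))$ rounds. Here $\beta$ is at most the largest out-degree, and $\kappa\ge1$ measures the cost of waiting relative to the cost of moving. Each round solves independent minimum-cost circulation problems with small integer data. When $\beta$, $\kappa$ and $1/\varepsilon$ are polylogarithmic, this gives the values and near-optimal policies in randomized polylogarithmic parallel time, however small the probabilities are. We also show that the problem becomes P-hard, already at out-degree two, if either $\kappa$ or $1/\varepsilon$ may be a power of $N$.

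## 1 Introduction

A robot that travels between visual landmarks can head only for a landmark that it currently detects. Briggs, Scharstein and Abbott [8] model this by a graph whose edges are visible at random, and in which the robot may always pay to wait and look again. Their main theorem says that value iteration converges to the optimal expected lengths. It gives no rate, and they remark that convergence can be arbitrarily slow. This paper has two contributions: (1) an iteration, valid under the same hypotheses, with a bound on the number of rounds that is independent of the probabilities and, at fixed out-degree and fixed length ratios, logarithmic in the size of the graph; (2) hardness results that limit how far the bound can be improved.

### 1.1 Navigation using few iterations

Consider a path with $N$ nodes, unit lengths, unit waiting costs and detection probability $p$. The expected length from the first node is $(N-1)/p$, while the $k$-th iterate of value iteration is at most $k$. A factor-two estimate therefore takes $(N-1)/(2p)$ iterations.

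Our method views the waiting cost of a node as a budget, which the node spends on tolls for its outgoing edges. Ordinary shortest paths under affordable tolls give lower bounds on the expected lengths. Network flows give policies, and hence upper bounds. The option to wait limits every toll in advance, and this lets us bring the two bounds together quickly.

### 1.2 Parallel path planning

The flow problems that we use reduce to bipartite matching with small weights, so each round takes polylogarithmic parallel time. For every fixed $\varepsilon$, we obtain a randomized algorithm with polylogarithmic time and polynomially many processors (an RNC algorithm) on each of the following classes:

- graphs of bounded out-degree in which waiting costs at most a constant times the length of any outgoing edge, with arbitrary probabilities;
- graphs of bounded out-degree whose probabilities are bounded away from one, with arbitrary lengths;
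- graphs of arbitrary degree whose probabilities are bounded away from zero, with waiting costs as in the first class.

All numbers may be written in binary. The total work is a large polynomial, and we claim no sequential speed-up.

### 1.3 Related work

Uniqueness and convergence from any initial vector follow from the general theory of Bertsekas and Tsitsiklis [4]. Briggs *et al.* [7] study value iteration and policy iteration for landmark graphs experimentally. When waiting is no more expensive than moving, the method of Bar-Noy and Schieber [3] solves the problem exactly by settling nodes one at a time, as Dijkstra's algorithm does. Akrida *et al.* [1] do likewise for unit times. Provan [20] treats lengths that are resampled after each move, and Boutilier *et al.* [5] give polynomial algorithms for discounted processes with random action sets. For explicit discounted processes, see van den Brand *et al.* [6] and Graur *et al.* [11].

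The guarantees for these methods involve at least polynomially many successive stages. We know of no earlier approximation scheme with polylogarithmic parallel time, even at out-degree two with cheap waiting. General Markov decision processes are P-complete [18]. Parallel solvers for positive linear programs [16] do not apply directly, since the toll formulation has a constraint for every path and cycle.

Several ingredients are borrowed. The budget equation has the form of Weitzman's reservation price [21], and spending node budgets to lengthen paths resembles the interdiction model of Khachiyan *et al.* [14]. We enforce the budgets by multiplicative weights [2, 19]. Within a node we use the perturbed leader rule of Kalai and Vempala [12], which Kanade *et al.* [13] applied to randomly available actions. Rounding lengths separately at each scale is familiar from parallel shortest paths [15]. Our contribution is the resulting reduction of expected shortest paths to few rounds of small circulation problems.

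### 1.4 Outline of the paper

Section 2 rewrites the fixed-point equations in terms of tolls. Section 3 describes the iteration and states the main theorem. Section 4 states the hardness results. The proofs are in the appendices.

## 2 Expected shortest paths using tolls

We use the model of [8]. A directed graph has $N\ge2$ nodes, including a goal $g$ that is reachable from every node. Edges leaving $g$ are discarded. Each of the other $m$ edges $e=(n\to a)$, $a\ne n$, has a length $l_e>0$ and a probability $p_e\in(0,1]$. Whenever an edge $e$ appears in a formula, $n$ and $a$ denote its tail and head.

At each step at $n$, the robot sees a fresh random set $A_n$ of outgoing edges, containing each $e$ independently with probability $p_e$. It either traverses an edge of $A_n$ or waits at cost $w_n>0$. For a vector $y$ with $y_g=0$, put

$$f_n(y)=\mathbb E\,\min\Big\{w_n+y_n,\ \min_{e\in A_n}(l_e+y_a)\Big\},\qquad n\ne g.$$

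Theorem 1 of [8] states that $\mathbf F=(f_n)$ has a unique fixed point $X^*$, and that $\mathbf F^k(0)\to X^*$. By induction, $\mathbf F^k(0)$ bounds the expected cost of the first $k$ steps of any policy from below. Thus no policy started at $s$ has expected length less than $X^*_s$.

### 2.1 Deriving the toll budgets

Define

$$b_e=w_n-l_e,\qquad \sigma_e=w_n/p_e,\qquad t_e(y)=\max\{0,\ b_e+y_n-y_a\}.$$

For a nonnegative vector $t$ of *tolls*, let

$$G_n(t)=\mathbb E\max_{e\in A_n}t_e,$$

where an empty maximum is zero. The function $G_n$ is monotone, subadditive and positively homogeneous. Subtracting $y_n$ inside the definition of $f_n$ gives

$$f_n(y)-y_n=w_n-G_n(t(y)).\tag{1}$$

At the fixed point, each node therefore spends exactly its budget $w_n$. Since $G_n(t)\ge p_et_e$, no toll there exceeds $\sigma_e$.

### 2.2 Two parameters of a visibility graph

Our bounds involve

$$\beta=\max_n\frac{G_n(\sigma)}{w_n}=\max_n\ \mathbb E\max_{e\in A_n}\frac1{p_e},\qquad \kappa=\max_n\frac{w_n}{f_n(0)}.$$

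Both are at least one. If $d$ is the largest out-degree and $p_{\min}$ the smallest probability, then

$$\beta\le\min\{d,\ 1/p_{\min}\},\qquad \kappa\le\max\{1,\ \max_e w_n/l_e\},\qquad \kappa\le\max_n\frac1{\Pr(A_n=\emptyset)}.\tag{2}$$

These inequalities give the three classes of Section 1.2.

Let $D_n$ be the ordinary distance from $n$ to $g$ under the positive lengths

$$\sigma_e-b_e=l_e+w_n(1-p_e)/p_e.$$

It is the expected length of the policy that follows a fixed shortest path and waits for each edge in turn. Lemma 1 in Appendix A gives

$$X^*\le D\le\beta\kappa X^*.\tag{3}$$

## 3 An algorithm using network flows

Fix $0<\varepsilon\le1$ and set

$$\delta=\frac1{\lceil24\kappa/\varepsilon\rceil},\quad R=\frac{\lceil\log_2(2N/\delta)\rceil}{\delta},\quad T=\Big\lceil\frac{\beta R}{\delta}\Big\rceil,\quad B=\Big\lceil\frac{3N\beta}{\delta}\Big\rceil,\quad Q=\frac{2mB^3}{\delta}.$$

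The basic procedure compares $X^*_s$ with a trial value $z$, where $s\ne g$ and $0<z\le D_s$.

### 3.1 Building the networks

Add a *closing edge* from $g$ to $s$. Its *size* is $z$, and the size of an original edge is $l_e+\sigma_e$. An edge has *class* $i$ if its size lies in $[B^i,B^{i+1})$.

An original edge of class $i$ is *active* in networks $i$ and $i+1$. We build network $j$ if some edge is active in it or if $j$ is the class of the closing edge. There are at most $2m+1$ networks. Put

$$u_j=B^{j-2},\qquad \alpha_{ej}=u_j\big(\lceil-b_e/u_j\rceil+1\big).$$

Network $j$ has the same nodes as the graph, and the following arcs:

- Each active edge gives a *cheap arc* of cost $\alpha_{ej}$ and finite capacity $\hat c_{ej}$, set in Section 3.2.
- Each original edge of class at most $j$ gives an *expensive arc* of cost $\alpha_{ej}+u_j\lfloor\sigma_e/u_j\rfloor$ and infinite capacity.
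- The closing edge, if its class is at most $j$, gives an arc of cost $u_j\lceil-z/u_j\rceil$ and infinite capacity.

We call $-b_e$, $\sigma_e-b_e$ and $-z$ the *unrounded costs* of these three kinds of arc. Each cost exceeds its unrounded cost by an amount in $[0,2u_j]$.

Since $z\le D_s$, no cycle of infinite-capacity arcs has negative cost. A minimum-cost circulation therefore exists. Denote its cost by $C_j$. Linear programming duality supplies potentials $y^j$ such that the drop in potential along each infinite-capacity arc is at most its cost, and

$$C_j=-\sum_{e\text{ active}}\hat c_{ej}\,t_{ej},\qquad\text{where}\quad t_{ej}=\max\{0,\ y^j_n-y^j_a-\alpha_{ej}\}.\tag{4}$$

The expensive arcs ensure that $0\le t_{ej}\le\sigma_e$, and that $t_{ej}=0$ if $\sigma_e<u_j$.

### 3.2 Deriving the capacities

Call a pair $o=(e,j)$, with $e$ active in network $j$, an *offer* at the tail of $e$. Each edge has two offers. Each offer keeps a score $S_o$, the sum of its past tolls.

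The scores define a random experiment at node $n$. Draw $A_n$, and independently draw for each offer an integer $J_o\in\{0,\dots,R\}$ with

$$\Pr(J_o\ge i)=(1+\delta)^{-i},\qquad 0\le i\le R.$$

Among the offers of visible edges, the one with the largest $S_o+\sigma_eJ_o$ wins. Ties are broken in a fixed order, and there is no winner if $A_n$ is empty. Let $q_o(S)$ be the probability that $o$ wins. The algorithm computes these probabilities exactly.

Given positive node weights $\mu_n$ with sum one, put

$$c_{ej}=\mu_nq_{ej}(S)/w_n.$$

If $\sigma_e<u_j$, set $\hat c_{ej}=0$. Otherwise obtain $\hat c_{ej}$ by rounding $c_{ej}$ down to a multiple of $1/(Qu_j)$.

### 3.3 An iteration for the expected shortest paths

Each pass through the following loop is one *round*.

```
TEST(s, z)
    S := 0;  W_n := 1 for every node n other than g
    repeat T times
        μ := W / (sum of the entries of W)
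        set the capacities from μ and q(S)
        solve all networks, obtaining costs C_j and tolls t
        if the sum of the C_j is less than −1, return BELOW
        for every node n other than g
            ρ_n := (sum of q_o(S) t_o over the offers at n) / w_n
            W_n := W_n (1 + δ ρ_n / β)
        S := S + t
    return ABOVE
```

We run the tests side by side for all $s\neq g$ and all trial values

$$z_i=(1-\delta)^iD_s,\qquad 0\le i\le I=\lceil\log_2(\beta\kappa)\rceil/\delta.$$

For each $s$, we take the smallest $i$ whose test returns ABOVE and output $Z_s=(1-11\kappa\delta)z_i$. Appendix A proves the following guarantee.

**Theorem 1** *Suppose that the goal is reachable from every node, all probabilities lie in $(0,1]$, and all lengths and waiting costs are positive. For $0<\varepsilon\le1$, the iteration stops after at most*

$$T=O\big(\beta\kappa^2\varepsilon^{-2}\log(N\kappa/\varepsilon)\big)$$

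*rounds and has the following properties.*

*(a) Its output satisfies $Z\le X^*\le(1+\varepsilon)Z$. For every start $s$ it also yields a randomized stationary policy of expected length at most $(1+\varepsilon)X^*_s$.*

*(b) Each round solves $(N\kappa/\varepsilon)^{O(1)}$ independent minimum-cost circulation problems. After scaling, their costs and finite capacities are integers of magnitude $(N\kappa/\varepsilon)^{O(1)}$.*

*(c) If the input, including $\varepsilon$, is rational with binary length $L$, the whole computation can be done on a randomized PRAM with $(L\kappa/\varepsilon)^{O(1)}$ processors in time*

$$\beta\kappa^2\varepsilon^{-2}\log^{O(1)}(L\kappa/\varepsilon).$$

*It reports failure with probability at most $2^{-L}$ and is otherwise correct.*

By the first two inequalities in (2), the number of rounds can be bounded without reference to the probabilities.

## 4 Relation to Markov decision processes

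Theorem 1 separates landmark graphs with small $\beta$ and $\kappa$ from general Markov decision processes, whose values are P-hard even to approximate. The latter fact follows from a theorem of Goldwasser, Kalai and Rothblum [10], through the connection between such processes and space-bounded proof systems studied by Condon [9]. Appendix B shows that this hardness returns if we demand high accuracy or make waiting expensive.

**Theorem 2** *Fix $0<c\le1$. Consider acyclic graphs of out-degree at most two, with probabilities in $\{\frac12,1\}$ and with lengths and waiting costs in $\{1,\dots,N\}$. Each of the following tasks is P-hard under logarithmic-space reductions:*

*(a) approximating $X^*_s$ within a factor $1+N^{-c}$ when $\kappa=1$;*

*(b) approximating $X^*_s$ within a factor $2$ when $\kappa\le N^c$.*

Unless $\mathrm P\subseteq\mathrm{RNC}$, neither the dependence on $1/\varepsilon$ nor the dependence on $\kappa$ in the time bound of Theorem 1 can be made polylogarithmic.

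## 5 Conclusion

The option to wait turns the equations for expected shortest paths into budget constraints on bounded tolls. For fixed $\beta$, $\kappa$ and $\varepsilon$, this allows their fixed point to be approximated in $O(\log N)$ rounds and in randomized polylogarithmic parallel time, for arbitrarily small detection probabilities. Some restriction on accuracy and on waiting costs is necessary for such a parallel algorithm, unless $\mathrm P\subseteq\mathrm{RNC}$. We do not know whether the dependence on $\beta$ is necessary.

## Appendix A: Proof of Theorem 1

We first show that approximately affordable tolls give lower bounds on $X^*$. We then interpret the two answers of TEST, and finally describe the parallel implementation.

**Lemma 1** *Let $\theta\ge0$ and $y_g=0$. If $G_n(t(y))\le(1+\theta)w_n$ for all $n\ne g$, then $y\le(1+\kappa\theta)X^*$.*

**Proof:** The function $h_n(y)=f_n(y)-y_n$ is concave. We have $h_n(0)\ge w_n/\kappa$ by definition, and $h_n(y)\ge-\theta w_n$ by (1). For $0<\lambda<1/(1+\kappa\theta)$, it follows that

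$$h_n(\lambda y)\ge-\lambda\theta w_n+(1-\lambda)w_n/\kappa>0.$$

Suppose that $\lambda y-X^*$ has a positive maximum, attained at $n$. Then $n\neq g$, and $t_e(\lambda y)\ge t_e(X^*)$ on every edge leaving $n$. By (1), $h_n(\lambda y)\le h_n(X^*)=0$, a contradiction. Hence $\lambda y\le X^*$, and we let $\lambda$ tend to $1/(1+\kappa\theta)$. □

The triangle inequality gives $t(D)\le\sigma$. Applying the lemma with $\theta=\beta-1$ proves the upper bound in (3).

**Lemma 2** *If TEST$(s,z)$ returns BELOW, its last round yields a randomized stationary policy whose expected length from $s$ is less than $z$.*

**Proof:** Add the circulations of all networks in that round. Let $x'_e$ and $x''_e$ be the total flows on the cheap and expensive arcs of $e$, let $x_e=x'_e+x''_e$, and let $x_0$ be the flow on the closing edge. Costs were rounded upward, so

$$1+\sum_e(\sigma_ex''_e-b_ex_e)<zx_0.\tag{5}$$

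Let $c_e$ be the sum of $c_{ej}$ over the two offers of $e$. Then $x'_e\le c_e$. Define

$$\nu_n=\mu_n/w_n+\sum_{e\text{ leaving }n}x''_e/p_e>0.$$

At each step at $n$, the robot chooses among the following rules.

- With probability $\mu_n/(w_n\nu_n)$, it performs the experiment of Section 3.2 on the edges it sees. If an offer of $e$ wins, it takes $e$ with probability $x'_e/c_e$.
- For each outgoing $e$, with probability $x''_e/(p_e\nu_n)$, it takes $e$ provided that $e$ is visible.

If the chosen rule does not move the robot, it waits. The probability of traversing $e$ is exactly $x_e/\nu_n$. The expected cost of a step at $n$ is therefore the positive number

$$\tau_n=w_n-\sum_{e\text{ leaving }n}b_ex_e/\nu_n.$$

Since $\sum_n\mu_n=1$, the left side of (5) equals $\sum_n\nu_n\tau_n$. In particular, $x_0>0$.

Let $P$ be the transition matrix of this policy on the nodes other than $g$. Flow conservation reads $\nu=x_0\mathbf 1_s+P^{\mathsf T}\nu$. Substituting this equation into itself repeatedly gives

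$$\sum_{k\ge0}(P^{\mathsf T})^k\mathbf 1_s\le\nu/x_0.$$

The left side counts the expected number of steps at each node. The expected length is thus at most $\sum_n\nu_n\tau_n/x_0<z$. □

For the other answer, let $\bar t_e$ be the larger of the two final scores of $e$, divided by $T$.

**Lemma 3** *If TEST$(s,z)$ returns ABOVE, then $G_n(\bar t)\le(1+7\delta)w_n$ for every $n\ne g$.*

**Proof:** We first bound the average $\bar\rho_n$ of $\rho_n$ over the rounds. In each round, $w_n\rho_n$ is the expected toll of the winning offer. Hence $0\le\rho_n\le G_n(\sigma)/w_n\le\beta$.

An offer in network $j$ has $t_{ej}\le\sigma_e<B^3u_j$, and its toll vanishes if $\sigma_e<u_j$. In all cases $(c_{ej}-\hat c_{ej})t_{ej}\le B^3/Q$. Since the test did not stop early, (4) gives

$$\sum_n\mu_n\rho_n=\sum_{(e,j)}c_{ej}t_{ej}\le-\sum_jC_j+\frac{2mB^3}{Q}\le1+\delta.$$

The total weight therefore grows by a factor of at most $1+\delta(1+\delta)/\beta$ per round. Compare the final $W_n$ with the final total, using $(1-\delta)x\le\ln(1+x)$ for $0\le x\le\delta$. This yields

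$$(1-\delta)\bar\rho_n\le1+\delta+\frac{\beta\ln N}{\delta T}\le1+2\delta.\tag{6}$$

Now fix $n$. Let $\Phi(S)$ be the expected value of $S_o+\sigma_eJ_o$ for the winner at $n$, counting zero when there is none. Then $\Phi(0)\le R\beta w_n$, and the final value of $\Phi$ is at least $T\,G_n(\bar t)$. By considering the winner under the new scores, we see that in each round

$$\Phi(S+t)-\Phi(S)\le\sum_oq_o(S+t)\,t_o.\tag{7}$$

Consider an offer $o$ of the edge $e$. If it wins under $S+t$, it also wins when its own score is $S_o+\sigma_e$ and all other scores are those of $S$. Condition on a visible set containing $e$ and on all the other perturbations. Under $S$, the offer wins exactly when $J_o\ge i$, for some integer threshold $i$. Adding $\sigma_e$ to its score lowers this threshold by one. Every integer $i$ satisfies

$$\Pr(J_o\ge i-1)\le(1+\delta)\Pr(J_o\ge i)+(1+\delta)^{-R}.$$

Consequently,

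$$q_o(S+t)\le(1+\delta)q_o(S)+p_e(1+\delta)^{-R}.$$

There are at most $2N$ offers at $n$, each with $p_et_o\le w_n$, and $(1+\delta)^{-R}\le\delta/(2N)$. The right side of (7) is thus at most $((1+\delta)\rho_n+\delta)w_n$. Summing over the rounds and using (6), we obtain

$$\frac{G_n(\bar t)}{w_n}\le\frac{R\beta}{T}+\delta+\frac{(1+\delta)(1+2\delta)}{1-\delta}\le1+7\delta,$$

because $\delta\le1/24$. □

**Lemma 4** *If TEST$(s,z)$ returns ABOVE, then $X^*_s\ge(1-11\kappa\delta)z$.*

**Proof:** Give each original edge the length $\bar t_e-b_e$, and the closing edge the length $-z$. Take a simple directed cycle, and let $j$ be the largest class on it. All its edges occur in network $j$. Average the potentials of that network over the $T$ rounds. The drop in averaged potential is at most

- $\bar t_e-b_e+2u_j$ along an active edge, by (4);
- $\sigma_e-b_e+2u_j$ along any other original edge, and here $\sigma_e<B^{j-1}$;
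- $-z+u_j$ along the closing edge.

Each bound exceeds the length of its edge by at most $3B^{j-1}$, and the drops sum to zero. With $\gamma=\delta/\beta$, the cycle therefore has length at least

$$-3NB^{j-1}\ge-\gamma B^j.$$

The cycle contains an edge of size at least $B^j$. So if we lengthen every edge by $\gamma$ times its size, no negative cycle remains.

Let $y_n$ be the distance from $n$ to $g$ along original edges under these new lengths. The cycles through the closing edge show that $y_s\ge(1-\gamma)z$. For each original edge,

$$y_n-y_a\le\bar t_e+\gamma\sigma_e-w_n+(1+\gamma)l_e.$$

Put $y'=y/(1+\gamma)$. Since $w_n\le\sigma_e$,

$$b_e+y'_n-y'_a\le\frac{\bar t_e+\gamma\sigma_e+\gamma w_n}{1+\gamma}\le\bar t_e+2\gamma\sigma_e.$$

By Lemma 3 and subadditivity, $G_n(t(y'))\le(1+9\delta)w_n$. Lemma 1 now gives

$$X^*_s\ge\frac{(1-\gamma)z}{(1+\gamma)(1+9\kappa\delta)}\ge(1-11\kappa\delta)z.\qquad\square$$

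**Proof of Theorem 1:** *Part (a).* By (3), $z_I\le D_s/(\beta\kappa)\le X^*_s$. Lemma 2 then shows that the test at $z_I$ returns ABOVE. The index $i$ chosen by the algorithm thus exists, and $Z_s\le X^*_s$ by Lemma 4.

If $i>0$, the test at $z_{i-1}$ supplies a policy of expected length less than $z_i/(1-\delta)$. If $i=0$, the fixed-path policy has expected length $D_s=z_0$. In both cases we have a policy whose expected length is at most

$$\frac{z_i}{1-\delta}\le\frac{Z_s}{1-12\kappa\delta}\le(1+\varepsilon)Z_s.$$

This proves both assertions.

*Part (b).* There are fewer than $N(I+1)$ tests, each with at most $2m+1$ networks. In units of $u_j$, the costs of network $j$ are integers of magnitude at most $B^3+2$. We have $c_{ej}\le p_e/w_n=1/\sigma_e$, and $\hat c_{ej}$ is nonzero only if $\sigma_e\ge u_j$. In units of $1/(Qu_j)$, the finite capacities are therefore integers at most $Q$. Since $\beta\le N$, all these quantities are polynomial in $N\kappa/\varepsilon$.

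*Part (c).* Sorting, integer division, iterated sums and products of rationals, and shortest paths by repeated min-plus squaring all take polylogarithmic time on polynomially many processors. These operations compute $\beta$, $\kappa$, $D$ and the networks. For $\beta$ and $\kappa$, note that the expected maximum or minimum over independently visible edges is found by sorting the edges and taking prefix products.

To compute $q_o(S)$, sum over the $R+1$ values of $J_o$. Given that value, the probability of winning is the product of $p_e$, the probability that the other offer of $e$ loses to $o$, and the factors

$$1-p_{e'}+p_{e'}\Pr(\text{both offers of }e'\text{ lose to }o)$$

for the other edges $e'$ at the node. Each probability here is obtained by comparisons from the distribution of $J$.

For the circulations we use the theorem of Mulmuley, Vazirani and Vazirani [17] that a minimum-weight perfect matching can be found in RNC when the weights are integers given in unary. The reduction is standard. In an optimal circulation we may discard all cycles that consist of infinite-capacity arcs. Infinite capacities can therefore be replaced by the sum of the finite ones. Split each arc into parallel unit arcs.

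Form a bipartite graph with the unit arcs on one side. On the other side, put as many copies of each node as there are unit arcs leaving it. An arc may be matched to a copy of its tail at cost zero, meaning that it is unused, or to a copy of its head at its own cost. A perfect matching describes an integral circulation of the same cost, and every integral circulation arises in this way. Adding a constant makes all weights nonnegative. By part (b), the graph and its weights have polynomial size.

Restore the infinite capacities and form the residual network. Min-plus squaring checks that it has no negative cycle, which certifies optimality. It also computes the least cost $y^j_n$ of a residual path starting at $n$, allowing the empty path. These potentials satisfy complementary slackness, and hence (4). Running polynomially many independent trials for each matching makes the overall failure probability at most $2^{-L}$.

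It remains to bound the bit lengths. The tolls and scores in network $j$ are polynomially bounded integer multiples of $u_j$. The formula for $q_o(S)$ uses the scores only in comparisons. Each $W_n$ is a product of at most $T$ factors built from these numbers. Thus all numbers have $(L\kappa/\varepsilon)^{O(1)}$ bits, and each round takes $\log^{O(1)}(L\kappa/\varepsilon)$ time. □

## Appendix B: Proof of Theorem 2

**Proof:** Goldwasser, Kalai and Rothblum [10] prove that every language in P has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$, whose verifier uses polynomial time and logarithmic space.

Given an input word, the configurations of the verifier form a layered game of polynomial size, constructible in logarithmic space. After inserting dummy moves, the game has $H\ge1$ stages. Each consists of a binary choice by the prover followed by a fair coin toss. We record the last move in the position, so that the two successors of a position are distinct. If the word is in the language, the prover can force acceptance. Otherwise every strategy is rejected with probability at least $1/2$.

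Both reductions turn positions into nodes. A prover position has two edges of probability one. A coin position has a *heads* edge of probability $1/2$ and a *tails* edge of probability one. We choose the lengths so that heads is at least as good as tails, and tails is at least as good as waiting. The robot then reproduces the fair coin.

*Part (a).* Give tails edges length 2, and prover edges, heads edges and waiting cost 1. Join each final position to $g$ by an edge of probability one, with length 1 if it accepts and 2 if it rejects. Then $\kappa=1$.

Let $r(v)\in[0,1]$ be the least rejection probability from position $v$. Define $x$ backward through the layers, taking the minimum of $l_e+x_a$ at prover and final positions, and the average at coin positions. Then $x_v$ is $r(v)$ plus a constant depending only on the layer.

At a coin position, the value of $l_e+x_a$ for tails exceeds that for heads by an amount in $[0,2]$. It is therefore also at most $1+x_v$, the value of waiting. At other positions waiting is plainly no better. Thus $x$ is a fixed point of $\mathbf F$, and at the initial position

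$$X^*_s=\tfrac52H+1+r(s).$$

An approximation within a factor $1+1/(8H)$ distinguishes $r(s)=0$ from $r(s)\ge1/2$.

*Part (b).* Play the game $K=128H$ times in succession. Add to each position a counter, which records the number of tails plus the number of rejected plays. A final position of one play has a single edge of probability one, leading to the next play or, after the last play, to $g$. The graph has polynomial size, and every path from $s$ to $g$ has $\Lambda=K(2H+1)$ edges.

Let $M=10\Lambda$, and set all waiting costs to $M$. Every edge has length 1, except that the last edge carries an additional penalty $M$ if the final count is at least $KH/2+K/4$. Then $\kappa\le M$.

Now let $r(v)$ be the least probability of the penalty from $v$ in the game with fair coins. At the start of each play, $r$ is nondecreasing in the counter. Consider a toss made with count $i$, and let $Y$ be the number of tails in the later tosses of the same play. Whatever the prover does, the count at the end of this play is at most $i+Y+1$ after heads, and at least $i+1+Y$ after tails. The distribution of $Y$ is the same in both cases. So $r$ is no larger at the heads successor than at the tails successor.

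Let $x_v$ be the number of edges remaining from $v$, plus $Mr(v)$. Under $x$, heads is at least as good as tails. Waiting is never better than tails, since values within a layer differ by at most $M$. Hence $x=X^*$, and $X^*_s=\Lambda+Mr(s)$.

If the word is in the language, the prover avoids all rejections, and Hoeffding's inequality gives $r(s)\le e^{-K/(8H)}=e^{-16}$. Thus $X^*_s<2\Lambda$.

Otherwise, the number of rejections stochastically dominates a binomial variable with parameters $K$ and $1/2$. It is below $3K/8$ with probability at most $e^{-4}$. The number of tails is below $KH/2-K/8$ with probability at most $e^{-4}$. Hence $r(s)\ge1-2e^{-4}>0.9$, and $X^*_s>10\Lambda$. A factor-two approximation distinguishes the cases.

Finally, in both reductions we add polynomially many nodes, each with unit waiting cost and a single unit edge of probability one to $g$. This makes $N^c\ge8H$ in part (a) and $N^c\ge M+1$ in part (b), without changing $X^*_s$. □
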